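# Smoothness of $L^1$-Fitting for Rough Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

The denoising functional with $L^1$-fitting and $H_0^1$-regularization on the unit square is usually treated as nonsmooth. We show that rough data make it smooth. Let the data be an $H^1$-image plus a fractional Brownian field of index $H\in(0,1)$. Then, almost surely, the functional is of class $C^k$ on $H_0^1$ for every $k<\min\{1/H+1/2,\ 2/H-1\}$, and for $k$ above this value it is of class $C^k$ on no open set. No $H$-Hölder noise gives more derivatives. For every $H\in(0,1)$ and every image that is piecewise Hölder continuous with an exponent above $H$, we also prove that the sign function in the optimality condition is continuously differentiable on a Hölder space. It follows, without smoothing and without assumptions on the minimizer, that Newton's method converges locally superlinearly and that a gradient method converges linearly. The discretized gradient method converges at a mesh-independent rate up to an error $O(h^{H-\varepsilon})$. These convergence results also hold, with $H=1/4$, for data generated by the KPZ equation.

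*AMS Subject Classifications:* 49J52, 49M15, 60G60, 68U10.

*Keywords:* Denoising, $L^1$-fitting, regularization by noise, local times, Newton's method.

## 1. Introduction

A robust way to recover an image $z^*$ from an observation $z=z^*+\eta$ on $\Omega=(0,1)^2$ is to solve

$$\min_{u\in H_0^1(\Omega)}\ \mathcal J(u)=\frac\beta2\int_\Omega|\nabla u|^2dx+\Phi(u),\qquad \Phi(u)=\int_\Omega|u-z|\,dx, \tag{1}$$

with $\beta>0$. Kärkkäinen, Kunisch and Majava [15] showed by experiments that (1) copes with outliers much better than its quadratic counterpart. They regarded the nondifferentiability of $\Phi$ as the main obstacle and set gradient methods aside for this reason. Instead they developed an active-set method, whose convergence they proved on a fixed mesh.

Later methods in function space modify the problem. For example, the semismooth Newton method of [6] is applied to a regularized dual. Results for the unmodified sign function come mainly from bang-bang control, and they rest on hypotheses about the unknown solution $u^*$. In our notation, one assumes

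$$|\{|u^*-z|\le\delta\}|\le C\delta\quad\text{for all }\delta>0, \tag{2}$$

as in [9], or more strongly that $u^*-z$ is $C^1$ with nonzero gradient on its zero set. Under conditions of the latter kind, second-order optimality conditions were derived in [5] and Newton's method was analyzed in [18]. For (1) with smooth data such hypotheses fail in general, because $L^1$-fitting tends to reproduce data exactly [16]. Indeed, $u^*=z$ whenever $z\in H_0^1$ and $\beta|\Delta z|\le1$.

Observed data, however, are often far from smooth. The real example in [15] is a burning front modelled by the Kardar–Parisi–Zhang (KPZ) equation, whose solutions are nowhere differentiable. In this paper, we prove that such roughness removes the nonsmoothness of (1), and we determine by how much.

Let $z^*\in H^1(\Omega)$, and let $\eta$ be a nonzero multiple of a fractional Brownian field of index $H$. We show that, almost surely, $\mathcal J$ is of class $C^k$ in the Fréchet sense on all of $H^1_0(\Omega)$ for every $k$ below

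$$k^*(H)=\begin{cases}\dfrac1H+\dfrac12,&0<H\le\dfrac23,\\[2mm] \dfrac2H-1,&\dfrac23\le H<1.\end{cases} \tag{3}$$

For $k>k^*(H)$, it is of class $C^k$ on no open set, and this upper bound holds for every $H$-Hölder function $\eta$. Thus the threshold for $C^2$-smoothness is $H=2/3$, and Brownian noise of any amplitude gives every order below $5/2$.

The iterates of the usual algorithms are Hölder continuous, and on such functions no restriction on $H$ is needed. Suppose that $z^*$ is piecewise $C^\alpha$ with $\alpha>H$, so that edges are allowed. We prove that (2) then holds for all $u\in C^\alpha$ at once and that $u\mapsto\operatorname{sign}(u-z)$ is continuously differentiable from $C^\alpha$ to the dual of $BV$. For every $\beta$, this yields linear convergence of a gradient method and local superlinear convergence of Newton's method. On the discretization of [15], the gradient method converges at a mesh-independent rate up to an error $O(h^{H-\varepsilon})$. The same conclusions hold for KPZ data with $H=1/4$.

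That irregular perturbations can smooth a nonlinearity is known for differential equations as regularization by noise [4], [8], [11], [14]. A two-parameter version is given in [2]. From this literature we take the idea of freezing $u$ on small cells, using the regularity of local times [12] on each cell, and comparing consecutive dyadic scales. A related fact in one variable is that fractional Brownian motion agrees with a more regular Hölder function only on a small set [1]. The additional difficulty here is that $H^1$-functions are unbounded and can follow the data closely on a set of their choice. We use the fact that only cells near the contact set $\{u=z\}$ contribute, and we bound their area by the very quantity being estimated. This self-improving estimate produces the exponent (3) and reaches every $\alpha>H$. To our knowledge, the smoothness of (1) for rough data has not been established before.

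Section 2 fixes the notation and defines roughness. The differentiability theorems are proved in Sect. 3 and applied to algorithms in Sect. 4. Both sections are deterministic. In Sect. 5, their hypotheses are verified for Gaussian fields and KPZ fronts.

## 2. Notation and Problem Formulations

### 2.1. Continuous Problem

Problem (1) has a unique solution $u^*$, characterized by

$$-\beta\Delta u^*+\lambda^*=0,\qquad\lambda^*\in\operatorname{Sign}(u^*-z)\ \text{ a.e.} \tag{4}$$

Here $\operatorname{Sign}t=\{\operatorname{sign}t\}$ for $t\ne0$ and $\operatorname{Sign}0=[-1,1]$. We write $\|\cdot\|$ for the $L^2$-norm, $C^\alpha$ for $C^\alpha(\bar\Omega)$, and $(-\Delta)^{-1}$ for the solution operator of the Dirichlet problem. The space $BV=BV(\Omega)$ has the norm $\|w\|_{L^1}+|Dw|(\Omega)$.

Let $k=m+\gamma$ with an integer $m\ge0$ and $0<\gamma<1$. A map between Banach spaces is *of class $C^k$* if it is $m$ times Fréchet differentiable and its $m$-th derivative is locally $\gamma$-Hölder continuous in the operator norm. For integer $k$, the usual definition applies.

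### 2.2. Rough Data

Let $\mathcal D_n$ be the partition of $\Omega$ into dyadic squares of side $\ell_n=2^{-n}$. Let $P_nf$ denote the function obtained by averaging $f$ over each of them. By Poincaré's inequality,

$$\|f-P_nf\|_{L^q}\le C\ell_n\|\nabla f\|_{L^q},\qquad\|f-P_nf\|_{L^1}\le C\ell_n\|f\|_{BV}. \tag{5}$$

The *occupation density* $L_Q$ of a function $y$ on a square $Q$ is defined, when it exists, by $\int_Qg(y(x))\,dx=\int_{\mathbb R}g(t)L_Q(t)\,dt$ for all bounded continuous $g$.

**Definition 2.1:** *Let $0<H<1$ and $\rho_0>0$. A function $y$ is $(H,\rho_0)$-rough if $y\in C^{H'}$ for all $H'<H$ and if, for every noninteger $\rho\in(0,\rho_0)$ and every $\varepsilon>0$, there is a constant $C$ such that*

$$\|L_Q\|_{C^\rho(\mathbb R)}\le C\ell_n^{\,2-(1+\rho)H-\varepsilon}\qquad\text{for all }n\ge0,\ Q\in\mathcal D_n. \tag{6}$$

In Sect. 5, we show that fractional Brownian fields are $(H,1/H-1/2)$-rough.

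We denote by $\mathcal K_\rho$ the set of $\chi\in C_c^\infty(\mathbb R)$ with $\int t^i\chi(t)\,dt=0$ for all integers $0\le i\le\rho$. It is invariant under reflection and differentiation.

Our estimates involve a parameter $\delta\in(0,1]$, often $\delta=\delta_j=2^{-j}$. We write $A\lesssim B$ if, for every $\varepsilon>0$, we have $A\le C_\varepsilon\delta^{-\varepsilon}B$. The constant is independent of $\delta$ and $n$, and uniform over the bounded sets of functions under consideration. Finally, we put

$$s_n=\max\{\delta,\ell_n^H\},\qquad\omega_n=\ell_n^H/s_n. \tag{7}$$

Then $\ell_n=(\omega_ns_n)^{1/H}$, and $\sum_n\omega_n^c\lesssim1$ for each $c>0$.

### 2.3. Discretization

As in [15], let $V_h\subset H_0^1(\Omega)$ be the space of piecewise linear functions on the uniform right-angled triangulation with mesh size $h$. We identify its elements with their vectors of nodal values. Let $K$ be the stiffness matrix, $M=h^2I$ the lumped mass matrix, and $z_i$ the value of $z$ at the $i$-th node. The discrete solution $u_h^*$ minimizes

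$$\frac\beta2u^TKu+h^2\sum_i|u_i-z_i|.$$

It satisfies $\beta Ku_h^*+M\lambda=0$ for some $\lambda$ with $\lambda_i\in\operatorname{Sign}(u^*_{h,i}-z_i)$.

## 3. Differentiability of the Fitting Term

### 3.1. Auxiliary Estimates

In this subsection, $y$ is $(H,\rho_0)$-rough. We first compare consecutive dyadic scales.

**Lemma 3.1:** *Let $\rho\in(0,\rho_0)$ be a noninteger and let $\chi\in\mathcal K_\rho$. Suppose that $U_n$ and $W_n$ are constant on the squares of $\mathcal D_n$ and converge in $L^1$ to $U$ and $W$. Then*

$$\Big|\int_\Omega\chi\Big(\frac{y-U}\delta\Big)W\Big|\lesssim\delta^{1+\rho}|W_0|+\sum_{n\ge0}\Big(\frac\delta{s_n}\Big)^{1+\rho}\int_{E_n}\Big[\min\Big\{1,\frac{|U_{n+1}-U_n|}\delta\Big\}|W_{n+1}|+|W_{n+1}-W_n|\Big], \tag{8}$$

*where $E_n$ is a union of squares of $\mathcal D_{n+1}$ on which $\min\{|y-U_n|,|y-U_{n+1}|\}\lesssim s_n$.*

*Proof:* Put $Y_Q(t)=\int_Q\chi((y-t)/\delta)\,dx$. We subtract from $L_Q$ its Taylor polynomial at $t$ and use the vanishing moments of $\chi$ and $\chi'$. This gives

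$$|Y_Q(t)|+\delta|Y_Q'(t)|\le C\delta^{1+\rho}\|L_Q\|_{C^\rho}.$$

The left-hand side is also at most $C|Q|$. Let $Q\in\mathcal D_{n+1}$. We use (6) if $\ell_n^H\ge\delta$, in which case $\ell_n^{-\varepsilon}\le\delta^{-\varepsilon/H}$, and the trivial bound otherwise. Thus

$$|Y_Q(t)|+\delta|Y_Q'(t)|\lesssim|Q|\,(\delta/s_n)^{1+\rho}\qquad\text{for all }t. \tag{9}$$

The same distinction of cases shows that the oscillation of $y$ on $Q$ is $\lesssim s_n$.

The integrals $I_n=\int_\Omega\chi((y-U_n)/\delta)W_n$ converge to the integral in (8), and $|I_0|\le C\delta^{1+\rho}|W_0|$. With all step functions evaluated on $Q$,

$$I_{n+1}-I_n=\sum_{Q\in\mathcal D_{n+1}}\Big[\big(Y_Q(U_{n+1})-Y_Q(U_n)\big)W_{n+1}+Y_Q(U_n)(W_{n+1}-W_n)\Big].$$

Let $E_n$ be the union of the squares for which $Y_Q(U_n)$ or $Y_Q(U_{n+1})$ is nonzero. Each such square contains a point where $y$ is within $C\delta$ of $U_n$ or $U_{n+1}$. Hence $E_n$ has the stated property, and (9) yields (8). □

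Next, we control the size of the bands $\{|y-U|\le s\}$ by integrals of the same type. Fix an even, nonnegative $g\in C_c^\infty(\mathbb R)$ with $g\ge1$ on $[-1,1]$, and put $\chi_0(t)=g(t)-\frac12g(t/2)$. Then $\chi_0\in\mathcal K_\rho$ for $\rho<2$. Given a set $\mathcal U$ of functions and a set $\mathcal W$ of nonnegative functions with integral at most one, define

$$\Theta(\delta)=1+\sup_{s\ge\delta,\ U\in\mathcal U,\ w\in\mathcal W}\ \frac1s\int_{\{|y-U|\le s\}}w,\qquad A(\delta)=\sup_{U\in\mathcal U,\ w\in\mathcal W}\Big|\int_\Omega\chi_0\Big(\frac{y-U}\delta\Big)w\Big|.$$

The function $\Theta$ is finite and nonincreasing.

**Lemma 3.2:** *For $0\le j_0\le j$,*

$$\Theta(\delta_j)\le C2^{j_0}+2\sum_{j_0<i\le j}A(\delta_i)/\delta_i. \tag{10}$$

*In particular, $\Theta$ is bounded if $A(\delta)\lesssim\delta^{1+\gamma}\Theta(\delta)$ for some $\gamma>0$.*

*Proof:* Values $s\ge\delta_{j_0}$ contribute at most $2^{j_0}$ to the supremum. If $\delta_j\le s<\delta_{j_0}$, choose $i$ with $\delta_{i+1}<s\le\delta_i$. Then $j_0\le i\le j$, and the contribution of $s$ is at most $2G_i$, where $G_i=\delta_i^{-1}\int g((y-U)/\delta_i)w$. Since $G_{j_0}\le C2^{j_0}$ and $|G_i-G_{i-1}|\le A(\delta_i)/\delta_i$, we obtain (10).

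Under the additional assumption, the last term of (10) is at most $C\delta_{j_0}^{\gamma/2}\Theta(\delta_j)$. For a large fixed $j_0$, it is absorbed by the left-hand side. □

We now decompose the absolute value. Choose an even $g_0\in C_c^\infty(\mathbb R)$ with integral one whose moments of orders $1,\dots,\lceil\rho_0\rceil+2$ vanish. Set

$$\psi=|\cdot|*g_0,\qquad\chi_1(t)=\psi(t)-2\psi(t/2).$$

Since $\psi(t)=|t|$ for large $|t|$, the function $\chi_1$ has compact support. From $\chi_1''(t)=2g_0(t)-g_0(t/2)$ and two integrations by parts, $\chi_1\in\mathcal K_{\rho_0}$. By telescoping,

$$|t|=\psi(t)+\sum_{j\ge1}\delta_j\chi_1(t/\delta_j),\qquad\operatorname{sign}t=\psi'(t)+\sum_{j\ge1}\chi_1'(t/\delta_j). \tag{11}$$

The first series converges uniformly. The second converges pointwise, with the bounded partial sums $\psi'(t/\delta_j)$. Such series are summed by a standard argument.

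**Lemma 3.3:** *Let $F_j$ be $C^\infty$-maps between two Banach spaces, and let $\kappa>0$. Suppose that $\|D^mF_j\|\lesssim\delta_j^{\kappa-m}$ on bounded sets for every $m\ge0$. Then $\sum_jF_j$ is of class $C^k$ for every $k<\kappa$, with finite $C^k$-norm on bounded sets.*

*Proof:* It suffices to treat $k=m+\gamma$ with $0<\gamma<1$. The series of derivatives of order at most $m$ converge uniformly on balls. On a ball, we also have

$$\|D^mF_j(u)-D^mF_j(u')\|\lesssim\delta_j^{\kappa-m}\min\{1,\|u-u'\|/\delta_j\}\le\delta_j^{\kappa-k}\|u-u'\|^\gamma,$$

with the norms of the respective spaces. This is summable in $j$. □

### 3.2. Exact Smoothness in the Energy Space

**Theorem 3.1:** *Let $y$ be $(H,1/H-1/2)$-rough and let $z\in y+H^1(\Omega)$. Then $\Phi$ is of class $C^k$ on $H^1(\Omega)$ for every $k<k^*(H)$. If $H<2/3$, then $|\{|u-z|\le\delta\}|\le C\delta$ uniformly for $u$ in bounded subsets of $H^1(\Omega)$.*

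*Proof:* After a translation in $H^1(\Omega)$, we may assume that $z=y$. Let $\mathcal U$ be a ball of $H^1(\Omega)$ and let $\mathcal W=\{1\}$. Fix a noninteger $\rho$ with $1/2<\rho<1/H-1/2$, and put

$$N(\delta)=\Theta(\delta)+\delta^{2\rho-2}.$$

Let $w$ be a product of $m\ge0$ functions from the unit ball of $H^1(\Omega)$. By the Sobolev embedding, $w$ is bounded in $L^p$ for every $p<\infty$, and $\nabla w$ is bounded in $L^q$ for every $q<2$. We claim that

$$\Big|\int_\Omega\chi\Big(\frac{y-u}\delta\Big)w\Big|\lesssim\delta^\rho N(\delta)^{1/2}\qquad\text{for }u\in\mathcal U,\ \chi\in\mathcal K_\rho. \tag{12}$$

Apply Lemma 3.1 with $U_n=P_nu$ and $W_n=P_nw$. At a point of $E_n$, either $|y-u|\lesssim s_n$ or $|u-U_n|+|u-U_{n+1}|>s_n$. We have $\ell_n\le s_n^{\rho+1/2}$ and $\delta\le s_n\le1$. Therefore (5) and Chebyshev's inequality give

$$|E_n|\lesssim\Theta(\delta)s_n+\ell_n^2s_n^{-2}\le\big(\Theta(\delta)+s_n^{2\rho-2}\big)s_n\lesssim N(\delta)s_n.$$

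Let $p>2$ and $1/q=1/2+1/p$. By Hölder's inequality and (5), the integral over $E_n$ in (8) is at most

$$C\ell_n\big(\delta^{-1}\|\nabla u\|\,\|w\|_{L^p}+\|\nabla w\|_{L^q}\big)|E_n|^{1/2-1/p}.$$

As $p$ is arbitrarily large and $N(\delta)s_n\ge\delta$, that integral is $\lesssim\delta^{-1}\ell_n(N(\delta)s_n)^{1/2}$. The $n$-th term of (8) is thus

$$\lesssim\delta^\rho N(\delta)^{1/2}\ell_ns_n^{-\rho-1/2}\le\delta^\rho N(\delta)^{1/2}\omega_n^{1/H}.$$

Summation over $n$ proves (12).

We next use (12), with $w=1$ and $\chi=\chi_0$, to bound $N$ itself. If $H<2/3$, we can choose $\rho\in(1,2)$. Then $N\le2\Theta$ and $A(\delta)\lesssim\delta^\rho\Theta(\delta)$, so $\Theta$ is bounded by Lemma 3.2. This proves the last assertion of the theorem. Since $\Theta$ does not depend on $\rho$, the right-hand side of (12) is $\lesssim\delta^\rho$ for every admissible $\rho>1$.

If $H\ge2/3$, then $\rho<1$, and (10) with $j_0=0$ gives

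$$N(\delta_j)\lesssim\delta_j^{2\rho-2}+\delta_j^{\rho-1}N(\delta_j)^{1/2}.$$

Hence $N(\delta_j)\lesssim\delta_j^{2\rho-2}$, and the right-hand side of (12) is $\lesssim\delta_j^{2\rho-1}$.

In both cases we let $\rho$ approach $1/H-1/2$. For $\chi\in\mathcal K_{1/H-1/2}$ and $\delta=\delta_j$, the integral in (12) is then $\lesssim\delta_j^{k^*(H)-1}$.

By (11), $\Phi(u)=\int\psi(y-u)+\sum_j\Phi_j(u)$, where $\Phi_j(u)=\delta_j\int\chi_1((y-u)/\delta_j)$. Each term is $C^\infty$ on $H^1(\Omega)$, because its integrand has bounded derivatives and $H^1\subset L^p$ for all $p<\infty$. Moreover,

$$D^m\Phi_j(u)[v_1,\dots,v_m]=(-1)^m\delta_j^{1-m}\int_\Omega\chi_1^{(m)}\Big(\frac{y-u}{\delta_j}\Big)v_1\cdots v_m.$$

Thus $\|D^m\Phi_j\|\lesssim\delta_j^{k^*(H)-m}$ on $\mathcal U$, and Lemma 3.3 completes the proof. □

No data of the same Hölder regularity give a larger exponent.

**Theorem 3.2:** *Let $0<H<1$, $z\in C^H+H^1(\Omega)$ and $k>k^*(H)$. Then $\Phi$ is not of class $C^k$ on any nonempty open subset of $H_0^1(\Omega)$.*

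*Proof:* Suppose that it is. After decreasing $k$, we may assume that $k$ is not an integer, and that $k<2$ if $H>2/3$. Note that $k>1$. At a point of differentiability, the directional derivative of $\Phi$ is linear. This forces $|\{u=z\}|=0$ and $D\Phi(u)w=\int\operatorname{sign}(u-z)w$.

Write $z=y+z^*$ with $y\in C^H$ and $z^*\in H^1$. Fix a disc $D\Subset\Omega$ with centre $x_0$. Smooth functions are dense in $H^1$, and points have zero capacity in the plane. Hence the open set contains a function $u_0$ such that $u_0-z^*$ is smooth near $\bar D$ and equals $y(x_0)$ at $x_0$. Then $f=z-u_0$ is $H$-Hölder near $\bar D$, and $f(x_0)=0$. Its mollifications at small scales $\lambda$ satisfy

$$|f-f^\lambda|\le C_0\lambda^H,\qquad|\nabla f^\lambda|\le C_0\lambda^{H-1}\qquad\text{on }D.$$

Choose $b>0$ such that $\Phi$ has finite $C^k$-norm on $\{\|\nabla(u-u_0)\|<2b\}$. Take $\varphi,w\in C_c^\infty(D)$ with values in $[0,1]$, such that $w=1$ near $x_0$ and $\varphi=1$ on the support of $w$. With $t_0=b/\|\nabla\varphi\|$, the functions

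$$G_v(t)=D\Phi(u_0+v+t\varphi)w=\int_\Omega\operatorname{sign}(t-f+v)\,w\,dx$$

are bounded in $C^{k-1}(-t_0,t_0)$, uniformly for $v\in H_0^1$ with $\|\nabla v\|<b$.

*Case $H>2/3$.* We let $v$ follow the data on a small disc. Put $\ell=c\lambda^{1-H}$ and $v=\varphi_\ell f^\lambda$. Here $\varphi_\ell$ is a cutoff that equals one on $B(x_0,\ell)$, vanishes outside $B(x_0,2\ell)$, and satisfies $|\nabla\varphi_\ell|\le C/\ell$. For a small fixed $c$ and all small $\lambda$,

$$\|\nabla v\|\le C(\ell\lambda^{H-1}+\ell^H+\lambda^H)<b.$$

With $\delta=2C_0\lambda^H$, we obtain $2\pi\ell^2\le G_v(\delta)-G_v(-\delta)\le C\delta^{k-1}$. Letting $\lambda\to0$ gives $H(k-1)\le2-2H$, contrary to $k>k^*(H)$.

*Case $H\le2/3$.* Now $k>2$, and we let $v$ follow the data along a level set. The derivative $G_v'/2$ is the density of the image of $w\,dx$ under $f-v$. These densities are therefore bounded in $C^{k-2}(-t_0,t_0)$.

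In the same way, the image of $w^2dx$ under $f$ has a continuous density on $(-t_0,t_0)$. This density is positive at some $t_1$, because $f(x_0)=0$. Fix a nonzero $\chi\in\mathcal K_k$ supported in $[-1,1]$, and put $s=(f-t_1)/\delta$. For small $\delta$ and $\|\nabla v\|<b$, it follows that

$$\Big|\int\chi(s-v/\delta)\,w\Big|\le C\delta^{k-1},\qquad\int_{\{|s|\le2\}}w\le C\delta,\qquad\int\chi'(s)^2w^2\ge c\delta. \tag{13}$$

Let $0<a\le\theta\le1$. Define $\lambda$ by $C_0\lambda^H=\theta\delta$, and set

$$\tilde s=(f^\lambda-t_1)/\delta,\qquad v=a\delta\,w\,\chi'(\tilde s).$$

Then $|s-\tilde s|\le\theta$ and $|\nabla\tilde s|\le1/\lambda$, and $v$ vanishes where $|s|>2$. Taylor's formula and the last two bounds in (13) give

$$\int\big[\chi(s)-\chi(s-v/\delta)\big]w\ \ge\ a\int\chi'(s)^2w^2-Ca\theta\int_{\{|s|\le2\}}w\ \ge\ \frac c2\,a\delta,$$

once $\theta$ is fixed small enough. Furthermore,

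$$\|\nabla v\|\le Ca\delta\big(1+\delta^{1/2}/\lambda\big)\le C_\theta\,a\,\delta^{3/2-1/H}.$$

Since $1/H\ge3/2$, the choice $a=c'\delta^{1/H-3/2}$ with a small $c'>0$ ensures both $a\le\theta$ and $\|\nabla v\|<b$. The first bound in (13), applied to $v$ and to $0$, now yields $\delta^{1/H-1/2}\le C\delta^{k-1}$. As $\delta\to0$, this contradicts $k>k^*(H)$. □

### 3.3. Smoothness of the Optimality Condition

For the algorithms, we use the following hypothesis, which allows every $H\in(0,1)$.

**Assumption (A):** *We have $z=y+r$, where $y$ is $(H,\rho_0)$-rough and $r$ is piecewise $C^\alpha$ with $H<\alpha<1$. That is, finitely many disjoint Lipschitz subdomains $\Omega_i$ cover $\Omega$ up to a null set, and $r=r_i$ on $\Omega_i$ with $r_i\in C^\alpha$. We put*

$$\gamma_0=\Big(1-\frac H\alpha\Big)\min\Big\{\rho_0,\frac\alpha H\Big\}>0.$$

**Theorem 3.3:** *Under Assumption (A), the following statements hold.*

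*(i) Uniformly for $u$ in bounded subsets of $C^\alpha$,*

$$\int_{\{|u-z|\le\delta\}}|w|\le C\delta\|w\|_{BV}\qquad\text{for all }\delta>0,\ w\in BV. \tag{14}$$

*(ii) The map $S(u)=\operatorname{sign}(u-z)$ from $C^\alpha$ to $BV^*$ is of class $C^k$ for every $k<1+\gamma_0$, with finite $C^k$-norm on bounded sets.*

*(iii) For $v\in C^\alpha\cap H^1$ and $w\in H^1$, we have $\langle DS(u)v,w\rangle=\langle\mu_u,vw\rangle$, where $\mu_u=DS(u)1$ is the nonnegative functional*

$$\langle\mu_u,\phi\rangle=\lim_{\delta\to0}\frac1\delta\int_{\{|u-z|\le\delta\}}\phi\,dx,\qquad\phi\in BV. \tag{15}$$

*Proof:* By the trace theorem, multiplication by the indicator of $\Omega_i$ is bounded on $BV$. For (i) and (ii), we may therefore assume that $r\in C^\alpha$. Then $z-u=y-U$, where $U=u-r$ ranges over a ball $\mathcal U$ of $C^\alpha$. Let $\mathcal W$ consist of the nonnegative functions in the unit ball of $BV$.

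Fix a noninteger $\rho$ with $0<\rho<\min\{\rho_0,\alpha/H\}$, and put $\gamma=\rho(1-H/\alpha)$. We claim that

$$\Big|\int_\Omega\chi\Big(\frac{y-U}\delta\Big)vw\Big|\lesssim\delta^{1+\gamma}\Theta(\delta)\qquad\text{for }\chi\in\mathcal K_\rho,\ \|v\|_{C^\alpha}\le1,\ \|w\|_{BV}\le1. \tag{16}$$

Apply Lemma 3.1 with $U_n=P_nU$ and $W_n=(P_nv)(P_nw)$. Since $\ell_n^\alpha\le s_n$, we have $|y-U|\lesssim s_n$ on $E_n$. As $|w|\in\mathcal W$ and $E_n$ is a union of squares of $\mathcal D_{n+1}$,

$$\int_{E_n}|P_{n+1}w|\le\int_{E_n}|w|\lesssim\Theta(\delta)s_n.$$

Both $\min\{1,|U_{n+1}-U_n|/\delta\}$ and $|P_{n+1}v-P_nv|$ are bounded by

$$C\min\{1,\ell_n^\alpha/\delta\}\le C(\ell_n^\alpha/\delta)^{\rho H/\alpha}=C(\omega_ns_n)^\rho\delta^{\gamma-\rho}.$$

Also, $\|P_{n+1}w-P_nw\|_{L^1}\le C\ell_n$ by (5). The $n$-th term of (8) is therefore

$$\lesssim\delta^{1+\gamma}\Theta(\delta)\,\omega_n^\rho+(\delta/s_n)^{1+\rho}(\omega_ns_n)^{1/H}.$$

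The second summand is at most $\delta^{1+\gamma}\omega_n^{1/H}$, because $\gamma\le\rho$ and $1+\gamma\le\alpha/H<1/H$. Summation proves (16).

Taking $\rho<2$, $v=1$ and $\chi=\chi_0$, we see from Lemma 3.2 that $\Theta$ is bounded. This is (i).

Now let $\rho$ approach $\min\{\rho_0,\alpha/H\}$. The maps $S_j(u)=\chi_1'((u-z)/\delta_j)$ are $C^\infty$ from $C^\alpha$ to $L^\infty\subset BV^*$. Since $C^\alpha$ is an algebra, (16) gives $\|D^mS_j\|\lesssim\delta_j^{1+\gamma_0-m}$ as maps into $BV^*$. Thus (ii) follows from (11) and Lemma 3.3.

Termwise differentiation, on each $\Omega_i$, shows that

$$DS(u)v=\lim_{j\to\infty}\delta_j^{-1}\psi''\big((u-z)/\delta_j\big)v\quad\text{in }BV^*.$$

Hence $\langle DS(u)v,w\rangle=\langle DS(u)1,vw\rangle$ in the setting of (iii), where $vw\in W^{1,1}$. By (i), all level sets of $u-z$ are null. So (15) is the limit of the difference quotients $(S(u+\delta)-S(u-\delta))/(2\delta)$. □

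**Remark 3.1:** By (14), the set $\{u^*=z\}$, which is the continuous counterpart of the active set in [15], has measure zero. Its role is taken over by $\mu_{u^*}$, which is twice the local time of $u^*-z$ at level zero.

## 4. Solution Methods: Algorithms and Convergence

Throughout this section, Assumption (A) holds and $\beta>0$ is arbitrary. Constants may depend on $z$ and $\beta$.

Fix $p>2/(1-\alpha)$ and let $X=W_0^{1,p}(\Omega)$, which is compactly embedded in $C^\alpha$. By odd reflection and the Calderón–Zygmund estimate on the torus, $(-\Delta)^{-1}$ is bounded from $W^{-1,p}$, and hence from $BV^*$, to $X$. Theorem 3.3 shows that

$$F(u)=\beta u+(-\Delta)^{-1}S(u)$$

is a map from $X$ to $X$ of class $C^k$ for every $k<1+\gamma_0$. By (4) and (14), $u^*\in X$ and $F(u^*)=0$.

### 4.1. Methods in Function Space

**Algorithm 1: Gradient Method**

*Step 0°* Choose $t>0$. Set $u^0=0$ and $n=0$.

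*Step 1°* Solve $-\Delta q=\operatorname{sign}(u^n-z)$ in $H_0^1(\Omega)$.

*Step 2°* Set $u^{n+1}=(1-t\beta)u^n-tq$, increase $n$, and return to Step 1°.

**Algorithm 2: Newton's Method**

*Step 0°* Choose $u^0\in X$ and set $n=0$.

*Step 1°* Find $d\in X$ such that, for all $w\in H_0^1(\Omega)$,

$$\beta\int_\Omega\nabla d\cdot\nabla w+\langle\mu_{u^n},dw\rangle=-\beta\int_\Omega\nabla u^n\cdot\nabla w-\int_\Omega\operatorname{sign}(u^n-z)w.$$

*Step 2°* Set $u^{n+1}=u^n+d$, increase $n$, and return to Step 1°.

**Lemma 4.1:** *For every ball $\mathcal B$ of $C^\alpha$, there is $\Lambda\ge\beta$ such that, for $0<t\le1/\Lambda$, the map $T(u)=u-tF(u)$ satisfies*

$$\|\nabla(T(u)-T(u'))\|\le(1-t\beta)\|\nabla(u-u')\|\qquad\text{for }u,u'\in\mathcal B\cap H_0^1.$$

*Proof:* Equip $H_0^1$ with the Dirichlet inner product. By Theorem 3.3, $F(u)-F(u')=\mathcal A(u-u')$, where $\mathcal A$ is the operator associated with the symmetric form

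$$\beta\int_\Omega\nabla v\cdot\nabla w+\int_0^1\langle\mu_{u'+s(u-u')},vw\rangle\,ds.$$

The functionals $\mu$ are nonnegative and bounded in $BV^*$ over $\mathcal B$, and $\|vw\|_{BV}\le C\|\nabla v\|\|\nabla w\|$. Hence $\beta\le\mathcal A\le\Lambda$ with $\Lambda$ independent of $u,u'$. Consequently $0\le I-t\mathcal A\le1-t\beta$. □

**Theorem 4.1:** *Under Assumption (A), the following statements hold.*

*(i) For all sufficiently small $t>0$, Algorithm 1 satisfies $\|\nabla(u^n-u^*)\|\le(1-t\beta)^n\|\nabla u^*\|$.*

*(ii) Algorithm 2 is well defined. Let $1<k\le2$ with $k<1+\gamma_0$. If $u^0$ is sufficiently close to $u^*$ in $X$, then $u^n\to u^*$ and $\|u^{n+1}-u^*\|_X\le C\|u^n-u^*\|_X^k$.*

*(iii) The solution path $\beta\mapsto u^*\in X$ is of class $C^k$ on $(0,\infty)$ for every $k<1+\gamma_0$.*

*Proof:* The set $\{u\in H_0^1:|\Delta u|\le1/\beta\}$ contains $0$ and $u^*$, is bounded in $H^2\subset C^\alpha$, and is invariant under $T$ for $t\le1/\beta$. Since $T(u^*)=u^*$, Lemma 4.1 gives (i).

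For $u\in X$, the operator $DF(u)-\beta I$ is compact on $X$, because it factors through the embedding $X\subset C^\alpha$. If $DF(u)v=0$, then $\beta\|\nabla v\|^2+\langle\mu_u,v^2\rangle=0$, so $v=0$. By the Fredholm alternative, $DF(u)$ is invertible.

Step 1° of Algorithm 2 is the equation $DF(u^n)d=-F(u^n)$, so it has a unique solution. Near $u^*$, the inverses of $DF(u)$ are uniformly bounded, and

$$\|F(u)-DF(u)(u-u^*)\|_X\le C\|u-u^*\|_X^k.$$

This proves (ii). Statement (iii) follows from the implicit function theorem. □

**Remark 4.1:** The iterates of Algorithm 1 are bounded in $H^2$. By interpolation they also converge in $X$, so they eventually provide a starting point for Algorithm 2.

### 4.2. Discrete Realization

The discrete functional of Sect. 2.3 remains nonsmooth. Its subgradients, however, are close to the smooth map $F$.

**Algorithm 3: Discrete Gradient Method**

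*Step 0°* Choose $t>0$. Set $u_h^0=0$ and $n=0$.

*Step 1°* Choose $\lambda_i\in\operatorname{Sign}(u^n_{h,i}-z_i)$ and solve $Kq=M\lambda$.

*Step 2°* Set $u_h^{n+1}=(1-t\beta)u_h^n-tq$, increase $n$, and return to Step 1°.

**Theorem 4.2:** *Let Assumption (A) hold and let $0<\varepsilon<H$. There are $\bar t\in(0,1/\beta]$ and $C$, independent of $h$, such that for $0<t\le\bar t$ and all $n$,*

$$\|\nabla(u_h^n-u^*)\|\le(1-t\beta)^n\|\nabla u^*\|+Ch^{H-\varepsilon},\qquad\|\nabla(u_h^*-u^*)\|\le Ch^{H-\varepsilon}.$$

*Proof:* Let $R_h$ be the Ritz projection and $I_h$ the nodal interpolation. If $|\lambda_i|\le1$ for all $i$, the functional $w\mapsto\lambda^TMw$ is bounded on $V_h$ in the $L^2$-norm, uniformly in $h$. Hence $K^{-1}M\lambda=R_h\phi$ for some $\phi\in H^2\cap H_0^1$ with $\|\phi\|_{H^2}\le C$. The inverse inequality gives

$$\|\nabla(R_h\phi-I_h\phi)\|_{L^\infty}\le Ch^{-1}\|\nabla(R_h\phi-I_h\phi)\|\le C,$$

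and $I_h$ is stable in $C^\alpha$. Thus the functions $-\beta^{-1}K^{-1}M\lambda$ lie in a ball $\mathcal B$ of $C^\alpha$ that is independent of $h$, and we may assume that $u^*\in\mathcal B$. This ball contains $u_h^*$. By convexity, it contains all $u_h^n$ if $t\le1/\beta$. Take $\bar t=1/\Lambda$ from Lemma 4.1.

Let $u\in V_h\cap\mathcal B$, $\lambda_i\in\operatorname{Sign}(u_i-z_i)$ and $w\in V_h$. The expression $\lambda^TMw$ is the trapezoidal rule for $\int S(u)w$. It is exact on every closed triangle on which $u-z$ has a constant nonzero sign. Let $E$ be the union of the remaining triangles. By the equivalence of norms on linear polynomials,

$$\Big|\lambda^TMw-\int_\Omega S(u)w\Big|\le C\int_E|w|.$$

The triangles that meet some $\partial\Omega_i$ have total area $O(h)$. By Hölder's and Sobolev's inequalities, they contribute at most $Ch^H\|\nabla w\|$. On every other triangle of $E$, the function $u-z$ is continuous and has a zero, so $|u-z|\le Ch^{H-\varepsilon}$ there. By (14), these triangles contribute at most $Ch^{H-\varepsilon}\|\nabla w\|$. Adding the $O(h)$ error of the Ritz projection, we obtain

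$$\big\|\nabla\big(K^{-1}M\lambda-(-\Delta)^{-1}S(u)\big)\big\|\le Ch^{H-\varepsilon}.$$

A step of Algorithm 3 therefore differs from an application of $T$ by at most $Cth^{H-\varepsilon}$. By Lemma 4.1,

$$\|\nabla(u_h^{n+1}-u^*)\|\le(1-t\beta)\|\nabla(u_h^n-u^*)\|+Cth^{H-\varepsilon}.$$

This gives the first estimate. The second follows in the same way, since $u_h^*$ is a fixed point of the step for a suitable choice of $\lambda$. □

Hence $O(\log(1/h))$ Poisson solves on the full square give the accuracy $O(h^{H-\varepsilon})$. They can be done by FFT, and no system on an irregular inactive set is needed.

## 5. Examples of Rough Data

### 5.1. Gaussian Fields

We verify (6) by the classical moment method for local times, which rests on local nondeterminism [3], [7], [12], [17]. The proof is included because we need all orders $\rho<\rho_0$, uniformly over the dyadic squares.

**Proposition 5.1:** *Let $B$ be a continuous centred Gaussian field on $\bar\Omega$, let $d$ be a metric on $\bar\Omega$, and let $0<H<1$ and $\rho_0>0$. Assume that*

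*(G1) $\ \mathbb E(B(x)-B(x'))^2+d(x,x')^2\le C|x-x'|^{2H}$;*

*(G2) $\ \operatorname{Var}(B(x)\mid B(x_1),\dots,B(x_m))\ge c\min_id(x,x_i)^2$ for all $m\ge1$ and all points, with $c>0$;*

*(G3) $\ \int_Qd(x,x')^{-1-2\rho}dx\le C_\rho\,\ell^{2-(1+2\rho)H}$ for $0<\rho<\rho_0$, every dyadic square $Q$ of side $\ell$, and every $x'\in Q$.*

*Then $B$ is almost surely $(H,\rho_0)$-rough.*

*Proof:* Hölder continuity follows from (G1) and Kolmogorov's criterion. Fix $\rho\in(0,\rho_0)$ and an even integer $m\ge2$. The Littlewood–Paley blocks of the occupation measure of $B$ on $Q$ are

$$f_{Q,j}(t)=\frac1{2\pi}\int_Q\int_{\mathbb R}\vartheta(\delta_j\xi)e^{i\xi(t-B(x))}\,d\xi\,dx,\qquad j\ge1,$$

where $\vartheta$ is real, even, smooth and supported in an annulus. In particular, $|\vartheta(\delta_j\xi)|\le C|\delta_j\xi|^\rho$.

Let $\zeta\sim\mathcal N(0,\tau^2)$ be independent of $B$. For distinct $x_1,\dots,x_m\in Q$, let $\Gamma$ be the covariance matrix of the variables $B(x_i)-\zeta$. Then

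$$\mathbb Ef_{Q,j}(\zeta)^m\le C\delta_j^{m\rho}\int_{Q^m}\int_{\mathbb R^m}\prod_i|\xi_i|^\rho\,e^{-\xi^T\Gamma\xi/2}\,d\xi\,dx\le C\delta_j^{m\rho}\int_{Q^m}\frac{\prod_i(\Gamma^{-1})_{ii}^{\rho/2}}{\sqrt{\det\Gamma}}\,dx. \tag{17}$$

The last step is Hölder's inequality for a Gaussian vector with covariance $\Gamma^{-1}$.

Let $d_i$ be the $d$-distance from $x_i$ to the nearest other point. For a given ordering of the points, let $e_i=\min_{i'<i}d(x_i,x_{i'})$. The number $1/(\Gamma^{-1})_{ii}$ is the conditional variance of the $i$-th variable given the others, and $\det\Gamma$ is the product of the successive conditional variances. Conditioning also on $\zeta$ can only decrease them. So (G2) gives, for every ordering,

$$(\Gamma^{-1})_{ii}\le Cd_i^{-2},\qquad\det\Gamma\ge c_m\tau^2\prod_{i\ge2}e_i^2.$$

Let $D=C\ell^H$ bound the $d$-diameter of $Q$. We claim that some ordering satisfies

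$$\prod_{i=1}^m\frac D{d_i}\le C_m\prod_{i=2}^m\Big(\frac D{e_i}\Big)^2. \tag{18}$$

For two points, this is an equality. For more points, take a closest pair $x,x'$ and place $x$ last. The factors of $x$ and $x'$ on the left multiply to $(D/e_m)^2$. When $x$ is removed, the nearest-neighbour distance of each point other than $x'$ at most doubles, by the triangle inequality. The new factor of $x'$ is at least one. Induction on the number of points proves (18).

The last integrand in (17) is therefore at most $C\tau^{-1}D^{(m-2)\rho}$ times the sum, over all orderings, of $\prod_{i\ge2}e_i^{-1-2\rho}$. We integrate in $x_m,\dots,x_2$ by (G3), and then in $x_1$. This gives

$$\tau\,\mathbb Ef_{Q,j}(\zeta)^m\le C\delta_j^{m\rho}\ell^{\,m(2-(1+\rho)H)+H}.$$

As $\tau\to\infty$, the left-hand side increases to $(2\pi)^{-1/2}\mathbb E\|f_{Q,j}\|_{L^m(\mathbb R)}^m$. By Bernstein's inequality,

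$$\mathbb E\|f_{Q,j}\|_{L^\infty}^m\le C\delta_j^{m\rho-1}\ell^{\,m(2-(1+\rho)H)}.$$

Let $\rho'\in(0,\rho)$ be a noninteger and let $a<2-(1+\rho)H$. For large $m$, the sum of $(\delta_j^{-\rho'}\ell^{-a}\|f_{Q,j}\|_{L^\infty})^m$ over all $j$ and all dyadic $Q$ has finite expectation. The low-frequency block is bounded by $C\ell^2$. By the Littlewood–Paley characterization of Hölder spaces, almost surely $\|L_Q\|_{C^{\rho'}}\le C\ell^a$ for all $Q$. Taking $\rho$ close to $\rho'$ and using countably many parameter values gives (6). □

A fractional Brownian field of index $H$ is a continuous centred Gaussian field on $\mathbb R^2$ with $B(0)=0$ and $\mathbb E(B(x)-B(x'))^2=|x-x'|^{2H}$. Pitt [17] proved that the conditional variance of $B(x)$ given $\{B(x'):|x'-x|\ge s\}$ is at least $cs^{2H}$ for $0<s\le|x|$.

**Theorem 5.1:** *Let $B$ be a fractional Brownian field of index $H\in(0,1)$. With probability one, the following holds for all $\beta>0$ and all data $z=z^*+\sigma B$ with $\sigma\ne0$.*

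*(i) If $z^*\in H^1(\Omega)$, then $\mathcal J$ is of class $C^k$ on $H_0^1(\Omega)$ for $k<k^*(H)$, and on no nonempty open subset for $k>k^*(H)$.*

*(ii) If $z^*$ is piecewise $C^\alpha$ with $H<\alpha<1$, then Theorems 3.3, 4.1 and 4.2 apply with $\rho_0=1/H-1/2$.*

*Proof:* Consider $B$ on a translate of $\Omega$ at distance at least $2$ from the origin, and take $d(x,x')=|x-x'|^H$. Condition (G1) is immediate, (G2) is Pitt's estimate, and (G3) holds whenever $(1+2\rho)H<2$. The field has stationary increments, and roughness is preserved by adding a constant or multiplying by $\sigma\neq0$. Hence, almost surely, $\sigma B$ is $(H,1/H-1/2)$-rough on $\Omega$ for every $\sigma\ne0$.

This gives (ii) and, by Theorem 3.1, the first part of (i). For the second part, apply Theorem 3.2 with an exponent $H'<H$ so close to $H$ that $k>k^*(H')$. □

For a piecewise Lipschitz image, $\alpha$ may be taken close to one. With $p$ large enough, Newton's method then has every order $k\le2$ below $1+(1-H)(2-H)/(2H)$. In particular, it converges quadratically if $H<(5-\sqrt{17})/2\approx0.438$.

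### 5.2. KPZ Fronts

Let $\xi$ be space-time white noise on $(\mathbb R/2\pi\mathbb Z)\times(0,\infty)$. Let $Z$ be the Cole–Hopf solution of

$$\partial_tZ=\partial_x^2Z+(\partial_xZ)^2+\xi$$

with a smooth initial value. As in the burn data example of [15], we regard the moving front as a two-dimensional image, namely $z(x,t)=Z(x,1+t)$ for $(x,t)\in\Omega$.

Let $Y$ solve $\partial_tY=\partial_x^2Y+\xi$ with the same noise and zero initial value. We use the following fact from the pathwise solution theory of the KPZ equation ([13], [10, Chap. 15]). Almost surely, on compact subsets of $\{t>0\}$, the difference $Z-Y$ is Hölder continuous with every exponent below one in the parabolic metric $|x-x'|+|t-t'|^{1/2}$.

**Theorem 5.2:** *With probability one, the KPZ image $z$ satisfies Assumption (A) with $H=1/4$, $\rho_0=3/2$ and every $\alpha\in(1/4,1/2)$. Hence Theorems 3.3, 4.1 and 4.2 apply for all $\beta>0$. In particular, Newton's method converges locally in $W_0^{1,4}(\Omega)$ with every order below $7/4$.*

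*Proof:* By the fact just quoted, $Z-Y\in C^\alpha([0,1]\times[1,2])$ for every $\alpha<1/2$. It remains to apply Proposition 5.1 to $Y$ on this square, with $d=|x-x'|^{1/2}+|t-t'|^{1/4}$.

Condition (G1) with $H=1/4$ is the standard increment bound for the stochastic heat equation. Condition (G3) holds for $\rho<3/2$, because $d\ge|t-t'|^{1/4}$.

For (G2), let $q,q_1,\dots,q_m$ be points of the square with $s=\frac18\min_id(q,q_i)^2>0$. Note that $s\le1/2$. Rescale a fixed smooth bump function to a function $\varphi$ with $\varphi(q)=1$, supported within distance $s$ of $q$ in space and $s^2$ in time. Then $\varphi$ vanishes at every $q_i$ and near $t=0$.

The Gaussian variable $\zeta=\langle\xi,(\partial_t-\partial_x^2)\varphi\rangle$ has variance at most $C/s$. By Duhamel's formula, $\operatorname{Cov}(\zeta,Y(q'))=\varphi(q')$ for all $q'$. The Cauchy–Schwarz inequality gives

$$\operatorname{Var}\Big(Y(q)-\sum_ia_iY(q_i)\Big)\ge\frac1{\operatorname{Var}\zeta}\ge cs$$

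for all coefficients $a_i$, which is (G2). Finally, $p=4$ is admissible for every $\alpha<1/2$, and $\gamma_0\to3/4$ as $\alpha\to1/2$. □

**Remark 5.1:** The endpoint $k=k^*(H)$ is left open, and we do not claim that $\gamma_0$ or the exponent in Theorem 4.2 is optimal. The constants, including the admissible step length, depend on the realization of the data and are not uniform as $\sigma\to0$. Independent pixel noise does not arise from sampling a fixed rough function and is not covered by these results.
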